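\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}{Problem}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newenvironment{reminder}[1]{\medskip\noindent{\bf Reminder of #1 }\em}{\smallskip}

\def\Z{{\mathbb Z}}
\def\Q{{\mathbb Q}}
\def\R{{\mathbb R}}
\def\eps{\varepsilon}
\def\poly{\text{\rm poly}}
\def\one{{\mathbf 1}}

\title{Faster Online Partial Match\\ and Approximate Nearest Neighbor Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{partial match} problem, we store $n$ strings of length $d=c\log n$ and must find one that matches a query string with wildcards. When $n$ queries are given together, the polynomial method answers them in $n^{1-1/O(\log c)}$ time each [Abboud, Williams and Yu, SODA'15]. When they arrive one at a time, the best published bound we know of with $n^{1+\delta}$ space is $n^{1-1/O(c\log c)}$ [Chan, SoCG'17].

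We close this exponential gap up to a $\poly(\log\log c)$ factor. For every constant $\delta>0$ and all $4\le c\le 2^{(\log n)^{0.49}}$, we give a randomized data structure with $O(n^{1+\delta})$ space and worst-case query time $n^{1-1/O(\log c\,(\log\log c)^{18})}$. The same bounds hold for orthogonal range emptiness.

For every sufficiently small constant $\eps>0$ and $d\le\poly(n)$, we also give a randomized data structure for $(1+\eps)$-approximate nearest neighbors in $\{0,1\}^d$, with $\tilde O(dn+n^{1+\delta})$ space and $\tilde O(d+n^{1-\eps^{1/3}/\log^{22}(1/\eps)})$ query time. Hashing-based (list-of-points) data structures provably need exponent $1-O(\eps)$. Both results come from a new way to preprocess many low-degree polynomials for evaluation at a single common point.
\end{abstract}

\section{Introduction}

This paper is about the following search problem, whose study goes back at least to Rivest~\cite{Riv76}. Two strings over $\Sigma\cup\{\star\}$ \emph{match} if they agree in every position where neither has the wildcard $\star$.

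\begin{problem}[Online Partial Match]
Preprocess strings $x_1,\ldots,x_n\in(\Sigma\cup\{\star\})^d$. Given a query $v\in(\Sigma\cup\{\star\})^d$, return some $x_i$ that matches $v$, or report that none does.
\end{problem}

One can scan all the strings, or store a table of size exponential in $d$. The interesting question is what can be done with nearly linear space when $d=c\log n$ and $c$ is large. Charikar, Indyk and Panigrahy~\cite{CIP02} gave time--space trade-offs. Chan~\cite{Cha17} obtained space $O(n^{1+\delta})$ and expected query time $n^{1-1/O(c\log c)}$, even for orthogonal range searching; see~\cite{GGKS26} for a recent study of the Boolean case. Chan's bound gives no saving once $d\ge\log^2 n$.

Much more is possible if $n$ queries are handed over at once. Abboud, Williams and Yu~\cite{AWY15} answer such a batch of Boolean queries in $n^{2-1/O(\log c)}$ total time, and Chan~\cite{Cha17} extended this to range searching. They summarize each small bucket of strings by a low-degree polynomial, and evaluate all the polynomials on all the queries by one rectangular matrix multiplication. This \emph{polynomial method} also gives fast batch algorithms for nearest neighbors~\cite{Val15,AW15,ACW16}. With a single query, however, the matrix product becomes a matrix-vector product, and the speedup is lost.

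Larsen and Williams~\cite{LW17} showed that offline algebraic algorithms can nevertheless help with online problems. They used~\cite{AWY15} to speed up online Boolean matrix-vector multiplication. As an application, they compute the full vector of matches for a query in $nd\log|\Sigma|/2^{\Omega(\sqrt{\log d})}$ amortized time, and they set this beside the batch bound. That comparison suggests a broader question. Does the polynomial method need the batch at all?

\subsection{Our Results}

We work on a word RAM, and assume that symbols and coordinates can be compared in constant time. Logarithms are binary, $\tilde O$ hides $\poly(\log n)$ factors, and ``whp'' means with probability $1-1/\poly(n)$.

\paragraph{Faster online partial match.} We nearly recover the batch bound, one query at a time.

\begin{theorem}\label{thm:pm}
Fix $\delta\in(0,1)$, and let $d\le c\log n$ with $4\le c\le 2^{(\log n)^{0.49}}$. Any $n$ strings of length $d$ can be preprocessed in $O(n^{1+\delta})$ space and expected time, so that each partial match query takes worst-case time $O(n^{1-\gamma})$, where
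\[\gamma=\Omega\left(\frac{1}{\log c\,(\log\log c)^{18}}\right).\]
Whp over the preprocessing, all queries are answered correctly. The same holds for storing $n$ points in $\R^d$ and finding a point, if there is one, in an axis-parallel query box.
\end{theorem}

The hidden constants depend only on $\delta$. For any $d=\poly(\log n)$, the query time is at most $n^{1-1/(\log\log n)^{1+o(1)}}$. Larsen and Williams also considered evaluating a preprocessed 2-CNF formula. When there are many more clauses than variables, we can handle clauses of any width.

\begin{corollary}\label{cor:cnf}
For $\delta,d,c,\gamma$ as in Theorem~\ref{thm:pm}, a CNF formula with $n$ clauses on $d$ variables can be preprocessed in $O(n^{1+\delta})$ expected time so that, whp, it can be evaluated on every assignment in $O(n^{1-\gamma})$ time.
\end{corollary}

\paragraph{Nearest neighbors beyond hashing.} Andoni, Laarhoven, Razenshteyn and Waingarten~\cite{ALRW17} determined the best time--space trade-off for approximate near neighbor search in the \emph{list-of-points} model, which is designed to capture hashing methods. For approximation $1+\eps$ in Hamming space, with space $n^{1+\rho_u}$ and query time $n^{\rho_q}$, it is
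\[(1+\eps)\sqrt{\rho_q}+\eps\sqrt{\rho_u}\ge\sqrt{1+2\eps}.\]
For any fixed $\rho_u$, this forces $\rho_q\ge 1-O(\eps)$. Batch algorithms have long done better~\cite{Val15,ACW16}. We show that data structures can too.

\begin{theorem}\label{thm:ann}
For every $\delta\in(0,1)$ and every sufficiently small constant $\eps>0$, any $n$ points in $\{0,1\}^d$ with $d\le\poly(n)$ can be preprocessed in $\tilde O(dn+n^{1+\delta})$ space and expected time, so that each query takes time
\[\tilde O\left(d+n^{1-\eps^{1/3}/\log^{22}(1/\eps)}\right).\]
For each fixed query, the point returned is whp a $(1+\eps)$-approximate nearest neighbor in Hamming distance.
\end{theorem}

The saving in the exponent matches that of the batch algorithm of Alman, Chan and Williams~\cite{ACW16}, up to a $\poly(\log(1/\eps))$ factor.

\paragraph{Evaluating many polynomials at one point.} Both theorems rest on the following replacement for rectangular matrix multiplication.

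\begin{theorem}\label{thm:eval}
There is an absolute constant $C$ such that the following holds. Let $k\ge1$ be an integer, let $\lambda\ge2$ and $0<\sigma\le1/2$, and put
\[\Lambda=C\log\lambda\cdot\log^{18}\left(\frac{\log\lambda}{\sigma}\right).\]
Any $N$ integer polynomials of degree at most $k$, in the same set of at most $\lambda k$ Boolean variables, can be preprocessed in $O(N2^{k\Lambda})$ space and expected time. Afterwards, given a Boolean point, all $N$ values modulo $2^k$ can be computed deterministically in time
\[O\left(N\cdot k\,2^{\sigma k+\Lambda}+2^{k\Lambda}\right).\]
The word size is $\Theta(\log N+k\Lambda)$.
\end{theorem}

Such a polynomial can have $\lambda^k$ coefficients or more. Yet when $k\ge\Lambda/\sigma$ and $N\ge2^{k\Lambda}$, we spend only $O(k\,4^{\sigma k})$ time on it. By comparison, Four-Russians preprocessing~\cite{Wil07} saves logarithmic factors. The polynomial evaluation structure of Kedlaya and Umans~\cite{KU11} needs space exponential in the number of variables. The recent data structure of Alman and Vassilevska Williams~\cite{AV26} for entries of a matrix product needs both factors in advance. Our construction uses no fast matrix multiplication.

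\subsection{Intuition}\label{intuition}

If we could afford the truth table of every polynomial, a query would cost one lookup per polynomial. The obstacle is that the address, namely the query point, has $\lambda k$ bits. We will replace $m$ polynomials by not many more than $m$ tables with much shorter addresses. Different tables are read at different sketches of the query. No single table determines any of the answers, but together they determine all of them.

Consider first $m$ linear forms modulo $2$ in variables $v_1,\ldots,v_\lambda$.
\begin{enumerate}
\item Each table hashes the variables into $D$ cells in three ways, and its address lists the sum in each cell. Write the address as $z=\zeta+v_bx$, where $x$ marks the cells containing $v_b$, and $\zeta$ is the contribution of the other variables.
\item Take one cell from each hash, and use the identity
\[x_1z_2z_3+z_1x_2z_3+z_1z_2x_3\equiv v_b\cdot x_1x_2x_3+(x_1\zeta_2\zeta_3+\zeta_1x_2\zeta_3+\zeta_1\zeta_2x_3)\pmod 2.\]
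The left side is a quadratic function of the address. The first term on the right delivers $v_b$. The rest is interference, and each of its terms has \emph{two} factors of $\zeta$, because terms with one factor occur twice and cancel.
\item View the interference as a vector indexed by the tables. We choose the hash functions so that each factor of $\zeta$ confines it to a subspace of relative dimension about $1/D$. The interference from all the variables then has relative dimension about $\lambda/D^2$. If $D$ is a little larger than $\sqrt\lambda$, we can project it away at almost no loss.
\end{enumerate}
Taking tensor products, we turn degree $k$ in $\lambda k$ variables into degree $2k$ in about $\sqrt\lambda\,k$ variables. The number of monomials hardly changes, so we can repeat this about $\log\log\lambda$ times. After one final step with a higher-degree identity, the truth tables are small enough to store.

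Several ingredients are borrowed. Confining unwanted terms to a small subspace is the idea of interference alignment~\cite{CJ08}. Our hash functions combine Nisan--Wigderson designs~\cite{NW94} with interpolation on Hamming balls, as used by Smolensky~\cite{Smo93}. We were led to the identity by the Frankl--Wilson matrices~\cite{FW81} with which Lubetzky and Stav~\cite{LS09} showed that nonlinear index codes can beat linear ones. The reductions from searching to polynomial evaluation follow~\cite{AWY15,Cha17,ACW16}. The new part is Theorem~\ref{thm:eval}.

\section{Faster Online Polynomial Evaluation}

We begin with the evaluation theorem.

\begin{reminder}{Theorem~\ref{thm:eval}}
Let $k\ge1$, $\lambda\ge2$, $0<\sigma\le1/2$ and $\Lambda=C\log\lambda\cdot\log^{18}((\log\lambda)/\sigma)$. After $O(N2^{k\Lambda})$ expected preprocessing time and space, $N$ integer polynomials of degree at most $k$ in at most $\lambda k$ Boolean variables can be evaluated modulo $2^k$ at any common point in $O(Nk2^{\sigma k+\Lambda}+2^{k\Lambda})$ time.
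\end{reminder}

Polynomials in Boolean variables are always reduced to multilinear form, and $v^S$ denotes $\prod_{i\in S}v_i$. It is convenient to track degree and precision by a single number. A function $F:\{0,1\}^\ell\to\Q/\Z$ has \emph{order $k$} if it is an integer combination of the functions $v^S/2^{k+1-|S|}$ with $|S|\le k$. These are essentially the non-classical polynomials of Tao and Ziegler~\cite{TZ12}. We need just two immediate facts. Order $k$ implies order $k+1$. Also, an integer polynomial of degree at most $j$, divided by $2^p$ with $p\ge1$, has order $j+p-1$.

\begin{definition}
A \emph{scheme from $(k,\ell)$ to $(k',\ell')$} consists of an $m\times T$ integer matrix $H$ and \emph{address maps} $\alpha_1,\ldots,\alpha_T:\{0,1\}^\ell\to\{0,1\}^{\ell'}$ with the following property. For all functions $F_1,\ldots,F_m$ of order $k$, there are \emph{tables} $P_1,\ldots,P_T$ of order $k'$ such that
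\[F_j(v)=\sum_{y=1}^T H_{j,y}\,P_y(\alpha_y(v))\qquad\text{for all } j\in[m],\ v\in\{0,1\}^\ell.\]
\end{definition}

Schemes compose. Let $(H,\alpha)$ go from $(k,\ell)$ to $(k',\ell')$, and let $(H',\alpha')$ go from $(k',\ell')$ to $(k'',\ell'')$. Given functions $F_{j,j'}$, apply the first scheme for each fixed $j'$ to get tables $P_{y,j'}$. Then apply the second scheme to these for each fixed $y$. The result is a scheme from $(k,\ell)$ to $(k'',\ell'')$, with matrix $H\otimes H'$ and address maps $\alpha'_{y'}\circ\alpha_y$.

\paragraph{The hash functions.} In the next lemma, $h_b(y)$ is the cell to which the seed $y$ sends variable number $b$.

\begin{lemma}\label{lem:hash}
Let $u\ge2$ be an integer, let $t\ge8$ be an even integer, and let $2^{-u}\le\eta\le1/4$. Put
\[Y=\{0,1\}^{6ut^4},\qquad D=\left\lfloor 4u^2t^4\,2^{47u/t}/\eta\right\rfloor.\]
In $\poly(|Y|)$ time we can construct, for each $b\in[2^u]$, a map $h_b:Y\to[D]$ and subgroups $A_b,B_b\subseteq\Z^Y$ such that:
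\begin{enumerate}
\item[(i)] Every integer-valued function on a fiber $h_b^{-1}(i)$ is the restriction of a member of $A_b$.
\item[(ii)] If $f\in A_b$, $b'\ne b$ and $i\in[D]$, then $f\cdot\one[h_{b'}=i]\in B_b$.
\item[(iii)] $B_b$ has rank at most $\eta|Y|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s=ut^2$. A random word in $[6t^2]^s$ agrees with a fixed word in at least $u$ places with probability at most $\binom su(6t^2)^{-u}\le(e/6)^u<2^{-u}$. So we can greedily choose $2^u$ words, any two of which agree in fewer than $u$ places. Identify the coordinates of $Y$ with $[s]\times[6t^2]$, and let $S_b$ be the graph of the $b$th word. Then $|S_b|=s$, and $|S_b\cap S_{b'}|<u$ for $b\ne b'$.

Let $V(R)=\sum_{i\le R}\binom si$, and take the largest integer $R$ with $V(R+u)\le\eta2^s$. Since $\eta\le1/4$ and $s$ is even, $R+u+1\le s/2$. Hoeffding's inequality gives $V(s/2-ut)\le e^{-2u}2^s\le\eta2^s$. Hence $R\ge s/2-2ut=(s/2)(1-4/t)$, and so $(s-R)/R\le1+16/t$.

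Write $\mathrm{Ent}$ for the binary entropy function. For $j\le s/2$ we have the standard bounds $2^{s\,\mathrm{Ent}(j/s)}/(s+1)\le V(j)\le2^{s\,\mathrm{Ent}(j/s)}$. By the maximality of $R$ and the concavity of $\mathrm{Ent}$,
\[\frac{\eta2^s}{V(R)}<\frac{V(R+u+1)}{V(R)}\le(s+1)\left(\frac{s-R}{R}\right)^{u+1}\le2s\cdot2^{47u/t}.\]
Now cover $\{0,1\}^s$ greedily by Hamming balls of radius $R$. Each ball can be chosen to contain a $V(R)/2^s$ fraction of the uncovered points, so $\lceil s2^s/V(R)\rceil\le D$ balls suffice. Let $h_b(y)$ be the index of the first ball containing $y|_{S_b}$.

Let $A_b$ be generated by the monomials $y^U$ with $|U\cap S_b|\le R$, and $B_b$ by those with $|U\cap S_b|\le R+u$. Property (iii) holds by the choice of $R$. Property (ii) holds because $\one[h_{b'}=i]$ is an integer polynomial in the variables of $S_{b'}$, fewer than $u$ of which lie in $S_b$.

For (i), consider the ball of radius $R$ around the origin. The values on it of the monomials of degree at most $R$ form a triangular matrix with unit diagonal. So every integer function on this ball is an integer polynomial of degree at most $R$. Complementing variables gives the same for any center. Apply this separately for each setting of the coordinates outside $S_b$, and multiply by the indicator of that setting.
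\end{proof}

\paragraph{Extracting one variable.} Next we carry out the three steps of Section~\ref{intuition}. The identity displayed there is the case $q=2$ below.

\begin{lemma}\label{lem:one}
Let $u,t,\eta,D$ be as in Lemma~\ref{lem:hash}, let $q\ge2$ be a power of two, and suppose $\beta:=2^u(4\eta)^q<1$. Put
\[T_0=2^{6(2q-1)ut^4},\qquad L=(2q-1)(u+1)D.\]
There are maps $\alpha_1,\ldots,\alpha_{T_0}:\{0,1\}^{2^u}\to\{0,1\}^L$ and a surjective integer matrix $H_0:\Z^{T_0}\to\Z^{m_0}$, with $m_0\ge(1-\beta)T_0$, such that the following holds. For every $a\in\Z^{m_0}$ and $b\in[2^u]$, there are integer polynomials $P_y$ and a vector $E$ of integer polynomials, all of degree at most $q$, with
\[H_0\cdot\big(P_y(\alpha_y(v))\big)_{y\in[T_0]}=a\,v_b+2E(v)\qquad\text{for all }v\in\{0,1\}^{2^u}.\]
\end{lemma}

\begin{proof}
Let $w=2q-1$, and index the tables by $y=(y_1,\ldots,y_w)\in Y^w$. The address $\alpha_y(v)$ lists the integers
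\[z_{\tau,i}=\sum_{b\,:\,h_b(y_\tau)=i}v_b\qquad(\tau\in[w],\ i\in[D]),\]
each written with $u+1$ bits. A polynomial of degree $q$ in these integers has degree at most $q$ in their bits.

For $b\in[2^u]$ and $J\subseteq[w]$ with $|J|=q$, let $\mathcal I_{b,J}\subseteq\Z^{Y^w}$ be generated by the products $\prod_\tau g_\tau(y_\tau)$ in which $g_\tau\in B_b$ for $\tau\in J$, and $g_\tau\in\Z^Y$ is arbitrary otherwise. By (iii), it has rank at most $\eta^qT_0$. There are fewer than $4^q$ sets $J$, so the sum $\mathcal I$ of all these groups has rank at most $\beta T_0$. Let the rows of $H_0$ be a basis of the lattice of all integer vectors orthogonal to $\mathcal I$. This lattice is a direct summand of $\Z^{Y^w}$, so $H_0$ is surjective, and $m_0\ge(1-\beta)T_0$.

Now fix $a$ and $b$, and choose $f\in\Z^{Y^w}$ with $H_0f=a$. By (i), for each $\mathbf i=(i_1,\ldots,i_w)\in[D]^w$ there is $f_{\mathbf i}\in A_b^{\otimes w}$ that agrees with $f$ on $h_b^{-1}(i_1)\times\cdots\times h_b^{-1}(i_w)$. Let $x_{\tau,i}=\one[h_b(y_\tau)=i]$, and define
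\[P_y(z)=\sum_{\mathbf i\in[D]^w}f_{\mathbf i}(y)\sum_{|J|=q}\ \prod_{\tau\in J}z_{\tau,i_\tau}\prod_{\tau\notin J}x_{\tau,i_\tau}.\]
At the address $\alpha_y(v)$ we have $z_{\tau,i}=\zeta_{\tau,i}+v_bx_{\tau,i}$, where $\zeta_{\tau,i}=\sum_{b'\ne b}v_{b'}\one[h_{b'}(y_\tau)=i]$. A subset $K\subseteq[w]$ of size $q-j$ lies in $\binom{q-1+j}{j}$ sets $J$. So the inner sum expands as
\[\sum_{j=0}^q\binom{q-1+j}{j}v_b^{\,j}\sum_{|K|=q-j}\ \prod_{\tau\in K}\zeta_{\tau,i_\tau}\prod_{\tau\notin K}x_{\tau,i_\tau}.\]
By Lucas' theorem, the binomial coefficient is odd exactly when $j$ and $q-1$ have no binary one in common, that is, for $j=0$ and $j=q$. There are three kinds of terms.
\begin{itemize}
\item For $j=0$, fix $v$, $\mathbf i$ and $K$, and regard the term, including its factor $f_{\mathbf i}(y)$, as a function of $y$. By (ii) it lies in $\mathcal I_{b,K}$, so $H_0$ sends it to zero.
\item For $0<j<q$, the term is twice an integer polynomial in $v$ of degree at most $1+(q-j)\le q$, since $v_b^{\,j}=v_b$.
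\item For $j=q$, the product $\prod_\tau x_{\tau,i_\tau}$ is nonzero for exactly one $\mathbf i$, and for that $\mathbf i$ we have $f_{\mathbf i}(y)=f(y)$. These terms sum to $\binom{2q-1}{q}v_bf(y)$, which $H_0$ sends to an odd multiple of $a\,v_b$.
\end{itemize}
Adding the three contributions proves the lemma.
\end{proof}

\paragraph{Extracting a monomial.} To take tensor products, we need the variables of each monomial to lie in different blocks. A standard expander argument arranges this with small, overlapping blocks.

\begin{lemma}\label{lem:blocks}
Let $r\ge1$, $\ell\le2^r\bar k$ and $u=\lceil r+\log(\lceil r\rceil+6)\rceil$. There are $3\bar k$ subsets of $[\ell]$, called blocks, each of size at most $2^u$, such that any $\bar k$ or fewer elements of $[\ell]$ can be assigned to distinct blocks containing them.
\end{lemma}

\begin{proof}
Let each element choose $\lceil r\rceil+6$ of $2\bar k$ bins, uniformly and independently. For $s\le\bar k$, the probability that some $s$ elements make all their choices within $s$ bins is at most
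\[\binom\ell s\binom{2\bar k}s\left(\frac s{2\bar k}\right)^{(r+6)s}\le\left(e^2\,2^{r-1}\left(\frac s{2\bar k}\right)^{r+4}\right)^s\le4^{-s}.\]
So Hall's condition holds for all sets of size at most $\bar k$ with probability at least $2/3$. We check it exhaustively, and retry on failure. Finally, cut the bins into blocks of size at most $2^u$. This gives at most $2\bar k+\ell(\lceil r\rceil+6)/2^u\le3\bar k$ blocks, and we add empty ones if necessary.
\end{proof}

\begin{lemma}\label{lem:round}
Let $r\ge1$, $\ell\le2^rk$ and $u=\lceil r+\log(\lceil r\rceil+6)\rceil$. Let $q,t,\eta,L,H_0$ be as in Lemma~\ref{lem:one}, and put $g=3(q-1)k$. Then there is a scheme from $(k,\ell)$ to $(q(q-1)k,\ gL)$ with matrix $H_0^{\otimes g}$.
\end{lemma}

\begin{proof}
Take the $g$ blocks of Lemma~\ref{lem:blocks} with $\bar k=(q-1)k$, and pad each with zeroes to $2^u$ variables. For $(y_1,\ldots,y_g)\in[T_0]^g$, the address is the concatenation over $\tau$ of $\alpha_{y_\tau}$ applied to block $\tau$.

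Call a vector of functions \emph{representable} if it is obtained by applying $H_0^{\otimes g}$ to tables of order $q\bar k$, read at these addresses. The representable vectors form a group. Let $\mathbf e_j$ be the unit vector for $j=(j_1,\ldots,j_g)\in[m_0]^g$. We claim that $\mathbf e_jv^S/2^p$ is representable whenever $p\ge1$ and
\begin{equation}\label{eq:inv}
|S|+(q-1)(p-1)\le\bar k.
\end{equation}
This suffices, because \eqref{eq:inv} holds when $|S|\le k$ and $p=k+1-|S|$.

We use induction on $p$. As $|S|\le\bar k$, we can assign the elements of $S$ to distinct blocks. If block $\tau$ receives a variable, take the polynomials $P^{(\tau)}_y$ that Lemma~\ref{lem:one} gives for that variable and $a=\mathbf e_{j_\tau}$. Otherwise take integer constants with $H_0P^{(\tau)}=\mathbf e_{j_\tau}$, which exist because $H_0$ is surjective. The tables $2^{-p}\prod_\tau P^{(\tau)}_{y_\tau}$ have order $q|S|+p-1$, which is at most $q\bar k$ by \eqref{eq:inv}.

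Applying $H_0^{\otimes g}$ to these tables gives $2^{-p}$ times the tensor product of the outputs of the blocks. Group its terms by the number $i$ of blocks that contribute their error $2E$. We get
\[\frac{\mathbf e_jv^S}{2^p}+\sum_{i\ge1}\frac{E_i(v)}{2^{p-i}},\]
where $E_i$ is a vector of integer polynomials of degree at most $|S|+(q-1)i$. The terms with $i\ge p$ vanish in $\Q/\Z$. For $i<p$, every monomial of $E_i$ satisfies \eqref{eq:inv} with $p-i$ in place of $p$, so $E_i/2^{p-i}$ is representable by induction. Subtracting these terms proves the claim.
\end{proof}

\paragraph{Iterating.} We now compose schemes until the addresses are short. All hidden constants in the rest of this proof are absolute. Let $\mu$ be the least even integer that is at least $\mu_0+\log((\log\lambda)/\sigma)$, where $\mu_0$ is a large constant. Put
\[r_0=\max(\log\lambda,\mu^2)\le2^\mu,\qquad k_0=2k.\]
After division by $2^k$, the input polynomials have order $k_0$ in at most $2^{r_0}k_0$ variables. After $i$ rounds we will have order $k_i=2^ik_0$ in at most $2^{r_i}k_i$ variables.

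\begin{enumerate}
\item {\bf Halving rounds.} While $r_i>\mu^2$, apply Lemma~\ref{lem:round} with $r=r_i$ and
\[q=2,\qquad t=\mu,\qquad \eta=2^{-u/2-\mu-2}.\]
Here $u=r_i+O(\log r_i)$, so $\eta\ge2^{-u}$, and $\beta=4^{-\mu}$. The order doubles. The new number of variables is $9k_i(u+1)D$, and the logarithm of its ratio to $k_{i+1}$ is at most
\[\frac u2+\frac{47u}{\mu}+\mu+O(\log u)\le\frac{r_i}2\left(1+\frac{C_0}\mu\right)\]
for an absolute constant $C_0$. This uses that $\mu$ and $\log r_i$ are $O(r_i/\mu)$. Define $r_{i+1}$ to be the right side.

For $\mu_0\ge2C_0$ we have $r_i/2<r_{i+1}\le3r_i/4$. So we stop after $I\le3\mu$ rounds, with $\mu^2/2<r_I\le\mu^2$. For all $i\le I$,
\begin{equation}\label{eq:tight}
k_ir_i=k_0r_0(1+C_0/\mu)^i=O(kr_0).
\end{equation}
In particular $k_I=O(kr_0/\mu^2)$. Round $i$ contributes $3k_i$ Kronecker factors, each with $2^{O(r_i\mu^4)}$ columns.

\item {\bf Last round.} Apply Lemma~\ref{lem:round} with $r=\mu^2$, so that $u=\Theta(\mu^2)$. Take $t=2u$ and $\eta=1/8$, and let $q$ be the least power of two that is at least $u+2\mu$. Then $\beta\le4^{-\mu}$, $q=O(\mu^2)$, $D=O(\mu^{12})$ and $L=O(\mu^{16})$. This round contributes $3(q-1)k_I=O(kr_0)$ Kronecker factors, each with $2^{O(\mu^{12})}$ columns.
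\end{enumerate}

Let $\Lambda_0=r_0\mu^{16}\le\mu^{18}\log\lambda$, and let $H$ be the $m\times T$ matrix of the composed scheme. By \eqref{eq:tight} we have:
\begin{itemize}
\item The final order, the final address length and $\log T$ are all $O(k\Lambda_0)$.
\item $H$ is a Kronecker product of $O(kr_0)$ matrices. Each has $2^{O(\Lambda_0)}$ columns, and no more rows than columns.
\item $T/m\le(1-4^{-\mu})^{-O(kr_0)}\le2^{O(k2^{-\mu})}\le2^{\sigma k}$, when $\mu_0$ is large.
\end{itemize}

\paragraph{Preprocessing.} Construct the scheme. Split the input into $\lceil N/m\rceil$ batches of $m$ polynomials, padding with zeroes. For each batch, compute the $T$ final tables and store all their values.

The proofs above are constructive. The matrices $H_0$ and their right inverses are found in polynomial time from the Smith normal form~\cite{KB79}. The induction in Lemma~\ref{lem:round} is run from the largest $p$ downwards, collecting like terms at each step. The polynomials in a halving round have $2^{O(kr_0)}$ monomials, by \eqref{eq:tight}. In the last round, those in the old variables have $2^{O(q^2k_I\mu^2)}$ monomials, and those in the new variables have $2^{O(k\Lambda_0)}$. The same bounds cover the check in Lemma~\ref{lem:blocks}. So each batch takes $2^{O(k\Lambda_0)}$ space and expected time.

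\paragraph{Query answering.} Given $v$, compute the $T$ addresses once, in $2^{O(k\Lambda_0)}$ time. For each batch, look up the $T$ table entries. Each is a dyadic fraction that fits in $O(1)$ words. Multiply this vector by $H$, one Kronecker factor at a time, working modulo $1$. The vector never grows, so each factor costs $T\cdot2^{O(\Lambda_0)}$ time. The total is
\[2^{O(k\Lambda_0)}+(N/m+1)\cdot T\cdot k\,2^{O(\Lambda_0)}\le Nk\,2^{\sigma k+O(\Lambda_0)}+2^{O(k\Lambda_0)}.\]
Since $\mu=O(\log((\log\lambda)/\sigma))$, taking $C$ large enough proves Theorem~\ref{thm:eval}.\hfill$\Box$

\subsection{Applications}

\paragraph{Orthogonal Vectors.} We start with the Boolean case. The polynomials are those of~\cite{AWY15}, which come from the Razborov--Smolensky method~\cite{Raz87,Smo87}.

\begin{lemma}\label{lem:ov}
Fix $\delta\in(0,1)$, and let $d\le c\log n$ with $c\ge4$ and $\log c=O((\log n)^{0.49})$. Any $n$ vectors in $\{0,1\}^d$ can be preprocessed in $O(n^{1+\delta})$ space and expected time so that, whp, the following holds for every $v\in\{0,1\}^d$. In $O(n^{1-\gamma})$ time, where $\gamma=\Theta(1/(\log c\,(\log\log c)^{18}))$, we find a stored vector sharing no $1$ with $v$, or report that there is none.
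\end{lemma}

\begin{proof}
We may assume that $c$ exceeds a constant depending on $\delta$, and that $d=\lfloor c\log n\rfloor$. Take $\lambda=c^2$ and $\sigma=1/4$ in Theorem~\ref{thm:eval}, so $\Lambda=\Theta(\log c\,(\log\log c)^{18})$. Let $k=\lfloor\delta\log n/(2\Lambda)\rfloor$. Then $d\le\lambda k$ and $2^{k\Lambda}\le n^{\delta/2}$. The bound on $c$ gives $\Lambda=o(\sqrt{\log n})$ and $k=\omega(\sqrt{\log n})$. Hence $dk2^\Lambda=2^{o(k)}$.

Split the vectors into buckets of size $G=2^{k-3}$. For a bucket $X$, choose independent uniform bits $a_x$ and $a_{x,j,i}$, and define
\[F_X(v)=\sum_{x\in X}a_x\prod_{j=1}^k\Big(1+\sum_{i=1}^da_{x,j,i}\,x_iv_i\Big)\bmod2.\]
The product for $x$ equals $1$ if $x$ shares no $1$ with $v$. Otherwise it equals $1$ with probability $2^{-k}$. So $F_X(v)=1$ with probability exactly $1/2$ if $X$ contains an answer, and with probability at most $1/8$ if it does not.

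Draw $\Theta(d)$ independent copies of each $F_X$, and \emph{flag} a bucket when at least a quarter of its copies evaluate to $1$. By a Chernoff bound and a union bound over all buckets and all $2^d$ queries, whp the flagged buckets are always exactly those containing an answer.

Each polynomial has at most $(e\lambda)^k\le n^{\delta/2}$ monomials. So we can expand all $N=O(dn/G)$ of them and apply Theorem~\ref{thm:eval} in $O(n^{1+\delta})$ expected time. A query evaluates them and scans one flagged bucket. This takes time $O(Nk2^{k/4+\Lambda}+n^{\delta/2}+Gd)=O(n2^{-k/2})$.
\end{proof}

\paragraph{Partial Matches and Range Searching.} Large alphabets and real coordinates are handled by a shallow range tree, along the lines of Chan~\cite{Cha17}.

\begin{reminder}{Theorem~\ref{thm:pm}}
For fixed $\delta\in(0,1)$, $d\le c\log n$ and $4\le c\le2^{(\log n)^{0.49}}$, partial match and box queries take $O(n^{1-\gamma})$ time, with $\gamma=\Omega(1/(\log c\,(\log\log c)^{18}))$, after $O(n^{1+\delta})$ expected preprocessing time and space. Whp all queries are answered correctly.
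\end{reminder}

\begin{proof}
After doubling $d$, both problems reduce to \emph{dominance}: find a stored point $x$ with $x_i\le v_i$ for all $i$. For boxes, map $x$ to $(x,-x)$. For partial match, map a symbol $s$ to $(s,-s)$, a stored wildcard to $(-\infty,-\infty)$, and a query wildcard to $(\infty,\infty)$. We solve dominance with preprocessing $O(n^{1+2\delta})$ for $\delta\le1/2$, which suffices. We may again assume that $c$ is large.

Let $b=\lceil c\rceil^4$ and $J=\lfloor\delta\log n/\log b\rfloor$. By duplicating points, assume that $b^J$ divides $n$. A node of the tree is a pair $(X,i)$, consisting of a set of points and a coordinate. The root has all the points and $i=1$. Nodes at depth $J$ are leaves.

At an internal node $(X,i)$, each point has a \emph{label} in $[b]$ for each coordinate. For coordinates less than $i$, the labels are inherited from the parent. For each coordinate $i'\ge i$, sort $X$ by that coordinate and cut it into $b$ equal slabs. The label of a point is the number of its slab, and each slab $X'$ gives a child $(X',i')$. The node stores the structure of Lemma~\ref{lem:ov} in dimension $db$, where a point is represented by its set of (coordinate, label) pairs.

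A query reaching $(X,i)$ inherits thresholds $s_{i'}$ for $i'<i$. For $i'\ge i$, let $s_{i'}$ be the first slab containing a point with $x_{i'}>v_{i'}$, or $b+1$ if there is none. A label below the threshold implies $x_{i'}\le v_{i'}$, and a label above it implies $x_{i'}>v_{i'}$. We ask the stored structure for a point disjoint from $\{(i',s):s\ge s_{i'}\}$. Any such point is an answer. If there is none, then for each $i'\ge i$ with $s_{i'}\le b$ we visit the child for slab $s_{i'}$ of coordinate $i'$. Leaves are scanned.

To see that this is correct, let $x$ be an answer. Suppose that $x\in X$ and that its labels are below the thresholds in all coordinates less than $i$, as holds at the root. Its other labels are at most their thresholds. If none is equal to its threshold, this node finds an answer. Otherwise the same supposition holds at the child for the first coordinate with equality.

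Let $\nu_j=\binom{d+j-1}{j}$ be the number of nondecreasing sequences of $j$ coordinates. At depth $j$, every point lies in $\nu_j$ nodes, and a query visits at most $\nu_j$ nodes. Substituting $z=b^{-1/2}$ in $\sum_j\nu_jz^j=(1-z)^{-d}$ gives
\[\nu_j\le b^{j/2}e^{2d/\sqrt b}\le b^{j/2}n^{3/c}.\]
Every node has at least $\sqrt n$ points, so Lemma~\ref{lem:ov} applies with $2cb=O(c^5)$ in place of $c$. Let $\gamma$ be the resulting exponent. As $c$ is large, $3/c\le\gamma/4$ and $\gamma\le\delta/4$. Moreover $d$, $b$ and $J$ are all $n^{o(\gamma)}$. The query time is therefore
\[O\Big(\sum_{j<J}\nu_j(n/b^j)^{1-\gamma}+\nu_J\,dn/b^J\Big)\le n^{3/c}\cdot O\big(Jn^{1-\gamma}+d\sqrt b\,n^{1-\delta/2}\big)=O(n^{1-\gamma/2}).\]
Preprocessing takes $O(\sum_{j\le J}\nu_jn^{1+\delta})=O(n^{1+2\delta})$ space and expected time. By a union bound, whp all the stored structures are correct on all queries.
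\end{proof}

\paragraph{CNF Evaluation.} To prove Corollary~\ref{cor:cnf}, discard tautological clauses. Write each remaining clause as the string that has the falsifying value at each of its variables, and $\star$ elsewhere. An assignment falsifies the formula exactly when it matches one of these strings.\hfill$\Box$

\subsection{Approximate Nearest Neighbors}

Here we use that Theorem~\ref{thm:eval} returns $k$ bits of each value. The polynomials are those of Alman, Chan and Williams~\cite{ACW16}. We repeat their construction in order to bound the precision, starting from the following result.

\begin{theorem}[Alman and Williams~\cite{AW15}]\label{thm:aw}
For every $s$ and $\alpha\in(0,1/2)$, there is a distribution on integer polynomials of degree $j=O(\sqrt{s\log(1/\alpha)})$ that agrees with the majority of $s$ bits, on each fixed input, with probability at least $1-\alpha$. It can be sampled in time polynomial in $\sum_{i\le j}\binom si$.
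\end{theorem}

By padding with constants, the same holds for any threshold in place of majority.

\begin{reminder}{Theorem~\ref{thm:ann}}
For $\delta\in(0,1)$, a sufficiently small constant $\eps>0$ and $d\le\poly(n)$, each fixed $(1+\eps)$-approximate nearest neighbor query in $\{0,1\}^d$ is answered whp in $\tilde O(d+n^{1-\eps^{1/3}/\log^{22}(1/\eps)})$ time, after $\tilde O(dn+n^{1+\delta})$ expected preprocessing time and space.
\end{reminder}

\begin{proof}
Fix a radius $\rho\ge1$. Call a point \emph{near} if it is within distance $\rho$ of the query, and \emph{far} if its distance exceeds $(1+\eps)\rho$. We build a structure that returns a point whenever a near one exists, and never returns a far one. We then use it for the $O(\eps^{-1}\log d)$ radii $(1+\eps)^i$, take the smallest radius that returns a point, and handle distance zero with a trie. This gives approximation $(1+\eps)^2$, and we rescale $\eps$ at the end.

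First we reduce the dimension as in~\cite{KOR00}. Each bit of a \emph{sketch} is the parity of a random set of coordinates, which contains each coordinate with probability $1/(4\rho)$. Two points at distance $s$ differ in this bit with probability $\pi(s)=\frac12(1-(1-\frac1{2\rho})^s)$. We have $\pi((1+\eps)\rho)-\pi(\rho)\ge\frac14(1-e^{-\eps/2})\ge\eps/12$. Use sketches of $d'=\Theta(\eps^{-2}\log n)$ bits, and let $\theta$ be $\pi((1+\eps)\rho)-\eps/48$, up to negligible rounding.

Let $v$ be the sketch of the query, and let $\Delta_x(v)$ be the fraction of bits in which it differs from the sketch of $x$. This is an affine function of $v$. By Hoeffding's inequality, whp every far point has $\Delta_x\ge\theta$, and every near point has $\Delta_x\le\theta-\eps/25$.

Put $\xi=\eps^{1/3}$, $\kappa=\lfloor\xi\log n/\log^{21}(1/\eps)\rfloor$ and $G=2^\kappa$. For each point $x$ we define two polynomials of degree $O(\kappa/\xi)$.
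\begin{itemize}
\item Sample $O(\kappa/\xi^2)$ positions of the sketch. Let $Q_x$ be the polynomial of Theorem~\ref{thm:aw}, with error $1/(20G)$, that tests whether at most a $\theta+\xi/2$ fraction of them differ. Except with probability $1/(10G)$, we have $Q_x(v)\in\{0,1\}$, with value $1$ if $\Delta_x\le\theta$ and value $0$ if $\Delta_x\ge\theta+\xi$.
\item Let $R_x=\mathrm{Ch}_h(1+2(\theta-\Delta_x)/\xi)$, where $\mathrm{Ch}_h$ is the Chebyshev polynomial of degree $h$. Then $|R_x|\le1$ when $\theta\le\Delta_x\le\theta+\xi$, and $R_x\ge1$ when $\Delta_x\le\theta$. Since $\mathrm{Ch}_h(1+a)\ge\frac12(1+\sqrt{2a})^h$ for $a\ge0$, some $h=O(\kappa/\xi)$ gives $R_x\ge4G$ when $\Delta_x\le\theta-\eps/25$. We always have $|R_x|\le(6/\xi)^h$.
\end{itemize}
Split the points into buckets of size $G$, and let $F_X=\sum_{x\in X}Q_xR_x$. With probability at least $9/10$, all of the following hold:
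\begin{itemize}
\item $F_X(v)\le G$ if every $x\in X$ has $\Delta_x\ge\theta$;
\item $F_X(v)\ge3G$ if $X$ contains a near point;
\item $|F_X(v)|\le G(6/\xi)^h$.
\end{itemize}

Let $j=\Theta(\kappa/\xi)$ bound the degree of $F_X$. The number $M$ of monomials of degree at most $j$ satisfies $M\le(ed'/j)^j\le\eps^{-3j}$. Round each coefficient of $MF_X$ to the nearest integer, which changes its values by at most $M/2$. In the event above, the rounded polynomial has absolute value less than $2^{k-1}$, for some
\[k=\Theta(j\log(1/\eps))=\Theta(\log n/\log^{20}(1/\eps)).\]
So its value is determined by its residue modulo $2^k$, and comparing it with $2GM$ separates the first two cases.

Take $O(\log n)$ independent copies for each bucket, and flag the bucket if most of them exceed $2GM$. Whp every bucket with a near point is flagged, and every flagged bucket has a point with $\Delta_x<\theta$. Such a point is not far, and we find one by scanning the sketches in one flagged bucket.

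Finally, apply Theorem~\ref{thm:eval} to these $\tilde O(n/G)$ polynomials, with $\lambda=\eps^{-3}\ge d'/k$ and $\sigma=\eps$. Then $\Lambda=O(\log^{19}(1/\eps))$, so $k\Lambda=O(\log n/\log(1/\eps))$. For small $\eps$ we get $2^{k\Lambda}\le n^{\delta/2}$ and $\sigma k\le\kappa/4$. Constructing the polynomials takes $2^{O(k)}\le n^{\delta/2}$ time per point. Thus preprocessing takes $\tilde O(dn+n^{1+\delta})$ expected time, and a query takes $\tilde O(d+n/G^{3/4}+n^{\delta/2}+G)$ time. One further factor of $\log(1/\eps)$ in the exponent absorbs the constants and the rescaling of $\eps$.
\end{proof}

\section{Conclusion}

For the search problems considered here, the polynomial method does not need a batch of queries. A large collection of stored polynomials is enough, because the tables for different polynomials can cancel one another's interference.

Our partial match bound still falls short of the batch bound by a $\poly(\log\log c)$ factor in the saving. We have not optimized the power $18$, but some loss is built into the proof. There are about $\log\log\lambda$ rounds, and each multiplies the number of polynomials that must be handled together by at least $\lambda^{\Omega(k)}$. Removing the loss would seem to require sharing this cost between rounds. The constants are also far too large for practical use.

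Our partial match result requires $c\le2^{(\log n)^{0.49}}$, and says nothing about dimension $n^{\eps}$. On the word RAM, query time $n^{1-\Omega(1)}\poly(d)$ after $n^{1+\delta}\poly(d)$ preprocessing would refute the Orthogonal Vectors conjecture. That conjecture does not constrain the cell probe model, where Larsen and Williams found a polynomial speedup for matrix-vector multiplication. Does partial match in dimension $n^{\eps}$ have a polynomial-space cell probe data structure with truly sublinear query time?

\end{document}
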